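# Gaussian Process Bandits: A Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the information-gain regret bound of Srinivas, Krause, Kakade and Seeger for the upper confidence algorithm. The prior is a known Gaussian process, the noise is Gaussian, and regret is measured on a finite discretization. The usual proof needs a Gaussian tail estimate, an allocation of the failure probability over time, and confidence bands. We replace these by a count based on $\mathbb E e^Z=\sqrt e<2$ for a standard normal $Z$. The proof covers any bounded prior variance and any positive noise variance. It gives the originally stated constant 8 when both are at most 1. Without some such normalization, the bound with that constant is false.

## 1 Introduction

A learner who optimizes a function from noisy samples pays for every sample taken away from the optimum. For a function drawn from a Gaussian process (GP), Srinivas, Krause, Kakade and Seeger [1, Theorem 1] state that the Upper Confidence Bound (UCB) algorithm pays at most $\sqrt{8T\beta_T\gamma_T}$ in $T$ rounds, for all $T$, with high probability. Here $\beta_T$ is the exploration parameter and $\gamma_T$ is the most information that $T$ samples can reveal.

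No proof is given in [1]. The simplest one we know is in the same authors' later paper [2, Lemmas 5.1–5.4], which builds on [3] and underlies recent refinements [4, 5]. Its first half estimates the Gaussian tail, divides the failure probability among arms and rounds using $\sum t^{-2}=\pi^2/6$, and applies the resulting confidence band at both the optimal and the chosen arm. Its second half bounds a sum of posterior variances by $\gamma_T$. There are also short analyses of expected regret [6, 7, 8], but converting them by Markov's inequality to a bound with failure probability $\delta$ costs a factor $1/\delta$ and covers only one horizon.

We simplify the first half. The loss against each competing arm is treated as one Gaussian variable, and a single expectation bounds the number of large losses over all arms and all time. The count also explains the expression $\log(2T^{\tau+1}/\delta)$ in [1]: there are $T^{\tau+1}$ comparisons in $T$ rounds, and 2 is an upper bound on $\sqrt e$. We do not simplify the second half, which is due to [2] and is proved again below.

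The tools are not new. Differences between arms are estimated directly in best-arm identification [9]. One-sided events with thresholds below $\sqrt{\beta_t}$ appear in [5]. The counting inequality is the one used for truncation in the strong law of large numbers [10].

## 2 Analysis of the UCB Rule by Counting

Let $f\sim GP(0,k)$ on a set $D$, with $k(x,x)\le\kappa$ for some $\kappa>0$. In round $t$ the learner chooses $x_t$ from a nonempty finite grid $V_t\subseteq D$ and observes $y_t=f(x_t)+\epsilon_t$. The grids are fixed in advance and may all be equal. The $\epsilon_t$ are $N(0,\sigma^2)$ with $\sigma>0$, independent of each other and of $f$. Logarithms are natural.

Write $\mu_t(x)$ and $s_t(x)$ for the posterior mean and standard deviation of $f(x)$ before round $t$. Each query is a function of earlier observations, so the likelihood is proportional to $\prod_{i<t}\exp(-(y_i-f(x_i))^2/2\sigma^2)$, exactly as for queries fixed in advance. Ordinary Gaussian conditioning [11, Chapter 2] therefore applies: the posterior is Gaussian, $s_t$ depends only on $x_1,\dots,x_{t-1}$, and $s_t^2\le\kappa$.

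```
Algorithm 2.1: UCB with grids V_t and parameters β_t

for t = 1, 2, ...
    x_t ← a maximizer over V_t of  μ_t(x) + √β_t · s_t(x)
    observe y_t and condition on it to obtain μ_{t+1}, s_{t+1}
```

Figure 1: The algorithm of [1, 2]. Ties are broken by a fixed order.

As in [2], regret is measured on the realized function:

$$r_t=\max_{x\in V_t}f(x)-f(x_t),\qquad R_T=\sum_{t=1}^T r_t .$$

For a fixed sequence $A=(a_1,\dots,a_T)$, with repetitions allowed, let $Y_A$ be the vector of noisy observations at those points. With $H$ denoting differential entropy, the maximal information gain is

$$\gamma_T=\max_{A\in V_1\times\dots\times V_T} I(f;Y_A),\qquad I(f;Y_A)=H(Y_A)-H(Y_A\mid f).$$

Finally, let $N_t=|V_1|+\dots+|V_t|$.

**Theorem 1** *Let $0<\delta<1$. Run Algorithm 2.1 with $\beta_t=4L_t^2$, where $(L_t)$ is deterministic and nondecreasing and $L_t\ge\log(2N_t/\delta)$. Then*

$$\Pr\left(\forall T,\ R_T\le\sqrt{C\,T\beta_T\gamma_T}\right)\ge1-\delta,\qquad C=\frac{9\kappa}{2\log(1+\kappa/\sigma^2)} .$$

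*In particular, if $\kappa=1$ and $\sigma\le1$, then $C\le 9/(2\log 2)<6.5$, so the bound holds with 8 in place of $C$.*

In [1], the letter $T$ denotes both the running time and the horizon that fixes the grid. Theorem 1 covers both uses.

- For one grid of $T_0^\tau$ points, take $L_t=\log(2\max(t,T_0)^{\tau+1}/\delta)$. Up to the horizon $T_0$, this gives the constant parameter $4\log^2(2T_0^{\tau+1}/\delta)$ of [1, Figure 1].
- For growing grids with $|V_t|\le t^\tau$, take $L_t=\log(2t^{\tau+1}/\delta)$. This gives $\beta_T=4\log^2(2T^{\tau+1}/\delta)$ for every $T$.

**Proof.** Let $Z$ be standard normal. Call a pair $(t,x)$ with $x\in V_t$ *bad* if $f(x)-f(x_t)>3L_ts_t(x_t)$.

Given the past, $f(x)-f(x_t)$ is Gaussian. By the choice of $x_t$ and the triangle inequality, its mean $m$ and standard deviation $\rho$ satisfy

$$m\le 2L_t\big(s_t(x_t)-s_t(x)\big),\qquad \rho\le s_t(x_t)+s_t(x). \tag{1}$$

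Hence $m+L_t\rho\le3L_ts_t(x_t)$, and the pair is bad with probability at most $\Pr(Z>L_t)$.

List the pairs round by round. The $j$th pair has $j\le N_t$, so $L_t\ge\log(2j/\delta)$. At most $w$ positive integers lie below any $w>0$, so

$$\mathbb E[\text{number of bad pairs}]\le\sum_{j\ge1}\Pr\left(\tfrac\delta2e^Z>j\right)\le\tfrac\delta2\,\mathbb E e^Z=\tfrac{\sqrt e}{2}\,\delta<\delta. \tag{2}$$

Thus, with probability at least $1-\delta$, no pair is bad, and $r_t\le3L_ts_t(x_t)$ for every $t$.

For any fixed sequence of queries, $y_t$ has variance $\sigma^2+s_t(x_t)^2$ given the earlier observations, and variance $\sigma^2$ if $f$ is also given. A Gaussian of variance $v$ has entropy $\frac12\log(2\pi ev)$. The chain rule for entropy and the concavity of $v\mapsto\log(1+v/\sigma^2)$ on $[0,\kappa]$ give

$$\gamma_T\ge\frac12\sum_{t=1}^T\log\left(1+\frac{s_t(x_t)^2}{\sigma^2}\right)\ge\frac{9}{4C}\sum_{t=1}^T s_t(x_t)^2. \tag{3}$$

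This involves only the query locations and holds for every sequence, including the one the algorithm produces. When no pair is bad, Cauchy–Schwarz and (3) give, for all $T$,

$$R_T\le3L_T\sum_{t=1}^Ts_t(x_t)\le3L_T\sqrt{\tfrac{4C}{9}\,T\gamma_T}=\sqrt{C\,T\beta_T\gamma_T}.\qquad\blacksquare \tag{4}$$

That is the whole proof. The rest of this section gives a variant and explains the conventions used above.

The count does not depend on the generous squared logarithm in $\beta_t$. Keep the notation $L_t=\sqrt{\beta_t}/2$, but assume only $L_t^2\ge\log(2N_t/\delta)$, and replace 3 by 4 in the definition of a bad pair. By (1), $m+2L_t\rho\le4L_ts_t(x_t)$. The $j$th pair is therefore bad with probability at most

$$\Pr(Z>2L_t)\le\Pr\left(\tfrac\delta2e^{Z^2/4}>j\right).$$

These probabilities sum to at most $\frac\delta2\mathbb Ee^{Z^2/4}=\delta/\sqrt2$. Using $4L_T$ in place of $3L_T$ in (4) proves the following.

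**Theorem 2** *In the same model, let $0<\delta<1$, and let $(\beta_t)$ be deterministic and nondecreasing with $\beta_t\ge4\log(2N_t/\delta)$. Then the probability bound of Theorem 1 holds with $C$ replaced by $8\kappa/\log(1+\kappa/\sigma^2)$.*

For a fixed grid $V$ and $\kappa=1$, this is the constant of [2, Theorem 1]. The parameter $4\log(2|V|t/\delta)$ has the same order as the one used there, but is not identical to it.

**Normalization.** The statement in [1] leaves the scales of $f$ and of the noise unspecified, and the constant 8 needs a restriction on each. Take $T_0=2$, $\tau=1$ and $\delta=0.1$, with two arms $f(1)=0$ and $f(2)\sim N(0,c^2)$. Arm 2 is played first, so $R_2>c$ with probability at least $\Pr(Z<-1)>0.15$. On the other hand, $\gamma_2=\frac12\log(1+2c^2/\sigma^2)$, and $\beta_2$ depends on neither $c$ nor $\sigma$. The claimed bound $\sqrt{16\beta_2\gamma_2}$ is thus below $c$ when $\sigma=1$ and $c$ is large, and also when $c=1$ and $\sigma$ is large. The later paper [2] likewise assumes $k(x,x)\le1$ and lets its constant depend on $\sigma$.

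**The exploration bonus.** The pseudocode in [1] can be read as multiplying $\sqrt{\beta_t}$ by the posterior variance. We use the standard deviation, as [2] does, because the bound fails under the other reading. Take $T_0$ arms, one with value $g\sim N(0,c^2)$ and the rest with value zero. Set $\sigma=c=\beta_{T_0}^{-1/2}$. With the variance bonus, the random arm is played first, after which its index is $(y_1+c)/2$. The event $\{g>c,\ y_1<-c\}$ has a probability $p>0$ that does not depend on $c$. On this event the arm is not played again up to the horizon, so $R_{T_0}\ge(T_0-1)\beta_{T_0}^{-1/2}$. Since $\gamma_{T_0}=\frac12\log(1+T_0)$, the bound fails for fixed $\delta<p$ and large $T_0$.

**The comparator.** Although its theorem is a probability statement, [1] writes regret as an expectation against a maximizer $x_*$ of the prior mean. That version also follows. The prior mean is zero, so we may replace $x_*$ by any fixed point of $V_t$. Then (1) gives $\mathbb E[f(x_*)-f(x_t)]\le2L_t\,\mathbb Es_t(x_t)$. The second inequality of (4) holds on every path, so these terms sum to at most $\sqrt{CT\beta_T\gamma_T}$.

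Regret against all of a continuous $D$ exceeds $R_T$ by the discretization error $\sum_{t\le T}(\sup_Df-\max_{V_t}f)$. In [1], an error of order $T_0^{-1/2}$ per round is taken as a property of the kernel and grid, separate from the theorem, and we do not derive it here. Whenever that error is at most $b/\sqrt{T_0}$ per round, it adds at most $b\sqrt T$ for $T\le T_0$. For $\kappa=1$ and $\sigma\le1$ we have $\sqrt8-\sqrt C>1/4$, so the constant 8 absorbs this term once $\beta_T\gamma_T\ge16b^2$.
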